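# A Sharp Spectral Threshold for Steady-State Synchronization of Generator Groups and Aggregation of Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless power systems in which damped classical generators are coupled through a bus network, and ask when an aggregated model accounts for all stable steady states. First, we consider one group of generators and the second eigenvalue of its row-normalized coupling matrix. If this eigenvalue is at most $2/3$, and the group is uniformly loaded and uniformly tied to the other generators, then the group is in phase at every stable steady state. This holds at every loading level, and the constant $2/3$ is optimal. Without uniformity, an eigenvalue below $2/3$ gives a bound on the root-mean-square phase spread that is linear in the non-uniformity and independent of the network size. Next, we prove such a bound for arbitrary partitions, with threshold $1/2$. Finally, under these spectral conditions, we show that a weakly synchronized system and its aggregate have the same stable steady states, and we bound the steady-state aggregation error for other partitions. No restriction is placed on the steady-state angles.

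## I. Introduction

Large power systems are commonly simplified by replacing each group of generators that swing together with a single machine. Such a model is only as reliable as the assumption that the groups stay together. The power flow equations can have several stable solutions [6], so a basic question is which properties of the network prevent the system from settling in a state that the reduced model cannot represent.

Mlinarić, Ishizaki, Chakrabortty, Grundel, Benner, and Imura [1] characterized, through symmetries and equitable partitions of the Kron-reduced network, when generators that start together remain together. Aggregation is then exact for synchronized initial conditions. They left open the problems of finding conditions for matching the steady state and of bounding the aggregation error. Error bounds are known for linear networks [3], and slow coherency theory [2] treats the limit of weak ties. The stability conditions for cluster synchronization in [4], [5] are local.

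Global results are available for unloaded oscillator networks that synchronize as a whole, e.g. [8]–[10]. Closest to our work is the criterion of Rakoto Endor and Waldspurger [11], extended by McRae [12]: such a network synchronizes from almost every initial condition if its Laplacian, or its normalized Laplacian, has condition number below $2$. This criterion does not cover power transfers or a group inside a larger system.

In this work, we give conditions under which *every* stable steady state of a lossless power system is synchronized on a given group or partition. The group may exchange any amount of power with the other generators, and the system may have many stable steady states. For a uniformly loaded and uniformly tied group, we find the optimal spectral threshold, $2/3$. Its value comes from the bus network, which makes the coupling matrix the inverse of an $M$-matrix. For general partitions we prove that $1/2$ suffices. Both results extend to systems without any symmetry as size-independent bounds. Under these spectral conditions, this answers the first question of [1] and the steady-state part of the second. We do not bound transient errors.

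Testing the Hessian with sines and cosines of the angles is an idea from [8], and corrections involving the mean phasor appear in [11], [12]. Lower bounds on the second harmonic of the angles were used for dense graphs in [9]. We add identities that remain valid under loading, and a bound on the second harmonic obtained from the bus voltages.

Section II presents the model. Section III treats one group and Section IV a partition. Section V draws the consequences for aggregation, and Section VI applies them to the example of [1].

## II. System Description

We use the model of [1]. Each generator $i\in\mathcal G=\{1,\dots,n\}$ has a constant voltage amplitude $E_i>0$ and a phase $\delta_i$, and is attached to its own bus by a reactance $\chi_i>0$. These buses and any number of non-generator buses form a connected network of positive reactances with Laplacian $L$. With generator buses listed first, put

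$$L_{\rm D}=\operatorname{diag}(\chi_i^{-1}),\qquad L_{\rm red}=L_{11}-L_{12}L_{22}^{-1}L_{12}^{\mathsf T},$$

$$\Gamma=L_{\rm D}(L_{\rm D}+L_{\rm red})^{-1}L_{\rm D},\qquad K=\operatorname{diag}(E)\,\Gamma\operatorname{diag}(E).$$

The matrix $L_{\rm red}$ is again a Laplacian [13], and $K$ is positive definite with positive entries. The Kron-reduced dynamics are

$$M_i\ddot\delta_i+D_i\dot\delta_i=f_i-\sum_{j}K_{ij}\sin(\delta_i-\delta_j).\tag{1}$$

We assume $M_i,D_i>0$. We also assume $\mathbf 1^{\mathsf T}f=0$, which can be arranged by passing to a rotating frame.

Products, quotients, and moduli of vectors are taken element-wise, and scalars are identified with constant vectors. Let $z=\exp(\mathrm i\delta)$. The generator bus voltages are $L_{\rm D}^{-1}\Gamma(Ez)$. The right-hand side of (1) is $-\nabla U$, where

$$U(\delta)=-\tfrac12z^*Kz-f^{\mathsf T}\delta.$$

**Definition 1.** A *steady state* is a point $\delta$, taken modulo $2\pi$, with $\nabla U(\delta)=0$. It is *stable* if $H=\nabla^2U(\delta)$ is positive semidefinite. It is *strictly stable* if, in addition, $\ker H$ is spanned by $\mathbf 1$.

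Stability here means that the linearization has no exponentially growing mode, so all Lyapunov stable steady states are included. The following standard fact, proved in the Appendix, connects this notion to trajectories.

**Proposition 2.** *For almost every initial condition, either the angle differences in (1) are unbounded or $\delta(t)$ converges to a stable steady state. If $f=0$, the first alternative does not occur.*

At a steady state, there is a real vector $Q$ with

$$Kz=(Q-\mathrm if)z,\tag{2}$$

and $H=\operatorname{diag}(Q)-[K_{ij}\cos(\delta_i-\delta_j)]$. Hence, for $x\in\mathbb C^n$,

$$x^*Hx=\sum_iQ_i|x_i|^2-\tfrac12(xz)^*K(xz)-\tfrac12(\bar xz)^*K(\bar xz).\tag{3}$$

## III. Synchronization of Generator Group

Let $C\subseteq\mathcal G$ be nonempty. For $i\in C$ and $u\in\mathbb C^C$, define

$$\mu_i=\sum_{j\in C}K_{ij},\qquad \mu_C=\sum_{i\in C}\mu_i,\qquad \langle u\rangle=\frac1{\mu_C}\sum_{i\in C}\mu_iu_i,\qquad \|u\|^2=\langle|u|^2\rangle.$$

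The matrix $T=\operatorname{diag}(\mu)^{-1}K_{CC}$ has positive entries and satisfies $T\mathbf 1=\mathbf 1$. It is self-adjoint and positive definite for the inner product $\langle\bar uv\rangle$. We write $\|u\|_T^2=\langle\bar u\,Tu\rangle$, so that

$$\|u\|_T^2=|\langle u\rangle|^2+\|u-\langle u\rangle\|_T^2.\tag{4}$$

**Definition 3.** Let $\lambda_C$ be the second largest eigenvalue of $T$, with $\lambda_C=0$ if $|C|=1$. With $p=f/\mu$ on $C$, the *non-uniformity* of $C$ is

$$\beta_C=\Big\|\,|p-\langle p\rangle|+\sum_{k\notin C}\big|K_{Ck}/\mu-\langle K_{Ck}/\mu\rangle\big|\,\Big\|.$$

The *spread* of $C$ at $\delta$ is $\sigma_C=\|z-\langle z\rangle\|$, with $z$ restricted to $C$.

The spread vanishes exactly when the generators in $C$ are in phase. We have $\beta_C=0$ exactly when the input powers, and the ties to each outside generator, are proportional to $\mu$. This holds, for instance, if $f$ and $E$ are constant on $C$ and the partition into $C$ and singletons is equitable for $\Gamma$. It also holds if $C=\mathcal G$ and $f=0$.

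Our main result is the following.

**Theorem 4.** *There is an absolute constant $c$ such that statements 1) and 2) hold for every system (1) and every group $C$.*

1) *If $\lambda_C\le2/3$ and $\beta_C=0$, then $\sigma_C=0$ at every stable steady state.*

2) *If $\lambda_C<2/3$, then at every stable steady state*
$$\sigma_C\le\frac{c\,\beta_C}{2/3-\lambda_C}.$$

3) *For each $\lambda\in(2/3,1)$, there is a system with $f=0$ and $E=\mathbf 1$ in which $C=\mathcal G$ has $\beta_C=0$ and $\lambda_C=\lambda$, and which has a strictly stable steady state with $\sigma_C=1$.*

**Remark 5.** Nothing is assumed about the strength of the ties, the power $\langle p\rangle$, or the angles outside $C$. When $C=\mathcal G$ and $f=0$, the normalized criterion of [12, Thm. 3.4] reads $\lambda_C<(1+\lambda_{\min}(T))/2$. Its right-hand side tends to $1/2$ as $\lambda_{\min}(T)\to0$.

The proof uses three Propositions and two Lemmas from the Appendix. Assume $\lambda_C\le2/3$ and fix a stable steady state with $\sigma_C>0$. All vectors are restricted to $C$. After rotating all angles, $r=\langle z\rangle\ge0$. Put $y=z-r$ and $s=\sigma_C^2=1-r^2$. Since $|z|=1$,

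$$\bar yz=s-ry,\qquad |y|^2=s-2r\operatorname{Re}y.\tag{5}$$

Let $q=Q/\mu$ and $p_0=\langle p\rangle$. By (2),

$$(q-\mathrm ip_0)z=Tz+\Big[\mathrm i(p-p_0)z+\sum_{k\notin C}z_kK_{Ck}/\mu\Big].$$

Write the bracket as $h+\xi$, where $h=h_1+\mathrm ih_2$ is constant and $\langle\xi\rangle=0$. The mean is the best constant approximation, so $\|\xi\|\le\beta_C$. Thus

$$(q-\mathrm ip_0)z=w+\xi,\qquad w=r+h+Ty.\tag{6}$$

We use the following scalars.

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $\tau$ | $\Vert y\Vert_T^2/s$ | $m$ | $\langle y^2\rangle=\langle yz\rangle$ |
| $\eta$ | $2/3-\tau$ | $\kappa$ | $\lvert m\rvert/s$ |
| $\gamma$ | $2/3-\lambda_C$ | $g$ | $(1-\tau)r+h$ |
| $\nu$ | $\Vert Ty-\tau y\Vert^2/s$ | $\Psi$ | $\Vert yz\Vert_T^2/s$ |

Note that $0<\tau\le\lambda_C$, so $\eta\ge\gamma\ge0$.

Let $\varepsilon=\beta_C/\sigma_C$. In Propositions 6–8 we assume $\varepsilon\le\varepsilon_0$, a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute, and all such terms vanish when $\beta_C=0$. They arise from the estimate

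$$\langle|\xi|\,|y|\rangle\le\varepsilon s.\tag{7}$$

We begin with the consequences of stability.

**Proposition 6.** *We have $p_0=-rh_2+O(\varepsilon)$, $\ rh_1\ge-O(\varepsilon)$, $\ \kappa\le\frac13+O(\varepsilon)$, and*

$$(2+r^2)\eta+2rh_1+\Psi\le\frac s3+O(\varepsilon).\tag{8}$$

*Proof.* Multiplying (6) by $\bar z$ and averaging gives

$$\langle q\rangle-\mathrm ip_0=r(r+h)+\tau s+O(\varepsilon s).\tag{9}$$

The imaginary part is the first claim. Next, average (6) and subtract $r$ times (9). Since $\langle y\rangle=0$,

$$\langle qy\rangle=sg+O(\varepsilon s).\tag{10}$$

Multiply (6) by $y$, and its conjugate by $yz$. Averaging and using (10), we get

$$\langle qy^2\rangle=\langle y\,Ty\rangle+\mathrm ip_0m-rsg+O(\varepsilon s),\tag{11}$$

$$\langle\overline{Ty}\,yz\rangle=sg-(r+\bar h)m+O(\varepsilon s).\tag{12}$$

Let $H_C=H_{CC}/\mu_C$, which is positive semidefinite. By (3), (4), and (9),

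$$0\le\mathbf 1^{\mathsf T}H_C\mathbf 1=\langle q\rangle-r^2-\tau s=rh_1+O(\varepsilon s).$$

This is the second claim.

By (5), $\|\bar yz\|_T^2=s^2+r^2\tau s$ and $\langle q|y|^2\rangle=s\langle q\rangle-2r\operatorname{Re}\langle qy\rangle$. Therefore (3), (9), and (10) give

$$\begin{aligned}\frac2s\,y^*H_Cy&=(2+r^2)\tau-1-r^2-2rh_1-\Psi+O(\varepsilon)\\&=\frac s3-(2+r^2)\eta-2rh_1-\Psi+O(\varepsilon).\end{aligned}\tag{13}$$

This proves (8).

For the bound on $\kappa$, we evaluate the bilinear form of $H_C$. By (5), (11), (12), and the first claim,

$$\begin{aligned}y^{\mathsf T}H_Cy&=\langle qy^2\rangle-\langle y\bar z\,T(yz)\rangle\\&=\langle qy^2\rangle-sm+r\langle\overline{Ty}\,yz\rangle\\&=\langle y\,Ty\rangle-(1+rh_1)m+O(\varepsilon s).\end{aligned}$$

Every real positive semidefinite form $B$ satisfies $|y^{\mathsf T}By|\le y^*By$. Applied to $\frac23I-T$ on vectors of mean zero, this gives $|\langle y\,Ty\rangle-\frac23m|\le\eta s$. Hence

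$$|y^{\mathsf T}H_Cy|\ge\frac{\kappa s}3-\eta s-O(\varepsilon s).$$

Applying the same inequality to $H_C$ and using (13), we obtain $\frac23\kappa+\Psi\le\frac s3+O(\varepsilon)$. By (4), $\Psi\ge\kappa^2s$, so

$$2\kappa\le s(1-3\kappa^2)+O(\varepsilon).$$

If $\kappa\ge\frac13$, the right-hand side is at most $\frac23+O(\varepsilon)$. ∎

The external field $h$ was not assumed to be small. The next Proposition shows that it must be small if the group is to stay out of phase.

**Proposition 7.** *We have*

$$\eta\ge\gamma+\tfrac32\nu,\qquad \frac{r^2}9+|h|^2\le2\nu+O(\varepsilon),\tag{14}$$

$$\frac{2r^2}9+|h|^2\le\frac16+O(\varepsilon).\tag{15}$$

*Proof.* The vector $d=Ty-\tau y$ is orthogonal to $\mathbf 1$ and $y$. Thus $s(\tau^2+\nu)=\|Ty\|^2\le\lambda_C\tau s$, that is,

$$\nu\le\tau(\eta-\gamma).\tag{16}$$

Since $\tau\le\frac23$, this gives the first inequality in (14). It also gives $\nu\le\frac19$.

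By (5), $\langle\bar y\,yz\rangle=-rm$. So (12) yields

$$\langle\bar d\,yz\rangle=sg-\bar gm+O(\varepsilon s).$$

The component of $yz$ orthogonal to $\mathbf 1$ and $y$ has squared norm

$$s-|m|^2-r^2|m|^2/s=s(1-\kappa^2).$$

The Cauchy–Schwarz inequality now gives $(1-\kappa)|g|\le\sqrt{\nu(1-\kappa^2)}+O(\varepsilon)$. With $\kappa\le\frac13+O(\varepsilon)$, it follows that

$$|g|^2\le\frac{1+\kappa}{1-\kappa}\,\nu+O(\varepsilon)\le2\nu+O(\varepsilon).$$

On the other hand, $1-\tau\ge\frac13$ and $rh_1\ge-O(\varepsilon)$ imply $|g|^2\ge r^2/9+|h|^2-O(\varepsilon)$. This proves (14).

Finally, (8) gives $\eta\le s/6+O(\varepsilon)$. From (16) and $(\eta-\frac16)^2\ge0$,

$$2\nu\le2\eta\Big(\frac23-\eta\Big)\le\frac1{18}+\frac{2\eta}3\le\frac16-\frac{r^2}9+O(\varepsilon).$$

Together with (14), this proves (15). ∎

So far we have not used the structure of the bus network. It enters through Lemma 14, which states that

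$$\langle\bar v\,T^{-1}v\rangle=\|v\|^2+\mathcal D(v),\qquad \mathcal D(v)=\sum_{i<j}a_{ij}|v_i-v_j|^2,\tag{17}$$

with $a_{ij}\ge0$. This lets us bound the second harmonic $\Psi$ from below by doubling the phases of $w$.

**Proposition 8.** *We have the strict inequality*

$$\Psi>\tau s-3(1+r)r^2h_2^2-\frac s4\Big(|r+h|^2+\frac{4s}3-3s\nu\Big)-O(\varepsilon).\tag{18}$$

*Proof.* Let $N(a)=a^2/|a|$ and $N(0)=0$, applied element-wise. For all vectors $u,v$, we have $\|u\|_T^2\ge2\operatorname{Re}\langle\bar uv\rangle-\langle\bar v\,T^{-1}v\rangle$. Taking $u=yz$ and $v=\frac s2N(w)$ gives

$$\Psi\ge\operatorname{Re}\langle\bar y\bar z\,N(w)\rangle-\frac s4\big(\|w\|^2+\mathcal D(N(w))\big).\tag{19}$$

By (17),

$$\mathcal D(w)=\mathcal D(Ty)=\tau s-\|Ty\|^2\ge\tau s/3>0.$$

Lemma 15 therefore gives $\mathcal D(N(w))<4\mathcal D(w)$. Since $\|w\|^2=|r+h|^2+\|Ty\|^2$ and $4\tau-3\tau^2\le\frac43$,

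$$\begin{aligned}\|w\|^2+\mathcal D(N(w))&<|r+h|^2+4\tau s-3s(\tau^2+\nu)\\&\le|r+h|^2+\frac{4s}3-3s\nu.\end{aligned}\tag{20}$$

It remains to bound the first term of (19). The diagonal of $H$ is nonnegative, so $q_i\ge T_{ii}>0$. In (3), take $x=z/q$ on $C$ and $x=0$ elsewhere. This gives

$$\langle1/q\rangle\ge\tfrac12\|1/q\|_T^2\ge\tfrac12\langle1/q\rangle^2,$$

so $\langle1/q\rangle\le2$.

By Lemma 15 and (7), replacing $N(w)$ with $N(w+\xi)=z^2N(q-\mathrm ip_0)$ changes the first term of (19) by $O(\varepsilon s)$. By Lemma 15 again, replacing $N(q-\mathrm ip_0)$ with $q-2\mathrm ip_0$ changes it by at most

$$\tfrac32p_0^2\,\langle|y|/q\rangle\le3(1+r)p_0^2=3(1+r)r^2h_2^2+O(\varepsilon).$$

Here we used that $h$ is bounded, by (15). Since $\langle\bar yz\rangle=s$ is real, the remaining expression is

$$\operatorname{Re}\langle\bar yz\,(q-2\mathrm ip_0)\rangle=\operatorname{Re}\langle\bar y\,(w+\xi)\rangle=\tau s+O(\varepsilon s).$$

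Inserting these estimates and (20) in (19) proves (18). ∎

*Proof of Theorem 4, parts 1 and 2.* Suppose $\sigma_C>0$ and $\varepsilon\le\varepsilon_0$. Insert (18) in (8), and use $\tau=\frac23-\eta$ and $s=1-r^2$. This gives

$$(1+2r^2)\eta+\frac34s^2\nu+\frac{sr^2}{12}-\frac s4|h|^2+\Big(2-\frac s2\Big)rh_1<3(1+r)r^2h_2^2+O(\varepsilon).$$

The last term on the left is at least $-O(\varepsilon)$. By (14) and $s^2\ge1-2r^2$, the sum of the first two is at least

$$\gamma+\Big(\frac98+\frac{3r^2}4\Big)\Big(\frac{r^2}9+|h|^2\Big)-O(\varepsilon).$$

The whole left-hand side is therefore at least $\gamma+\frac5{24}r^2+(\frac78+r^2)|h|^2-O(\varepsilon)$. Hence

$$\gamma+\frac5{24}r^2+\frac78h_2^2<(2+3r)r^2h_2^2+O(\varepsilon).\tag{21}$$

By the inequality of arithmetic and geometric means,

$$\frac5{24}r^2+\frac78h_2^2\ge\sqrt{35/48}\;r|h_2|\ge0.85\,r|h_2|.$$

From (15), $r\le\sqrt3/2+O(\varepsilon)$ and $r|h_2|\le1/(4\sqrt2)+O(\varepsilon)$. So, for $\varepsilon_0$ small enough,

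$$(2+3r)\,r|h_2|\le0.82+O(\varepsilon)\le0.85.$$

Thus (21) implies $\gamma<c_1\varepsilon$ for an absolute constant $c_1$.

If $\beta_C=0$, this says $\gamma<0$, a contradiction, which proves part 1. For part 2, note that $\varepsilon>\varepsilon_0$ trivially gives $\gamma<\varepsilon/\varepsilon_0$. In all cases $\gamma\sigma_C\le c\beta_C$, with $c=\max(c_1,1/\varepsilon_0)$. ∎

The examples for part 3 are twisted states, as in [7].

*Proof of Theorem 4, part 3.* Take $n\ge5$, $E_i=\chi_i=1$, and $f=0$. Join the generator buses in a ring with line reactances $4\lambda\sin^2(\pi/n)/(1-\lambda)$. Then $K=T=(I+L)^{-1}$ is circulant with eigenvalues

$$t_k=\Big(1+\frac{1-\lambda}{\lambda}\,\frac{\sin^2(\pi k/n)}{\sin^2(\pi/n)}\Big)^{-1},\qquad k\in\mathbb Z/n\mathbb Z.$$

Hence $\lambda_C=t_1=\lambda$. For $\delta_j=2\pi j/n$, we have $Kz=\lambda z$ and $\langle z\rangle=0$, so $\delta$ is a steady state with $\sigma_C=1$.

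The eigenvalues of $H$ are $t_1-(t_{k-1}+t_{k+1})/2$. The one with $k=0$ vanishes, and those with $k\ne0,\pm1$ are positive. As $n\to\infty$, we have $t_2\to\lambda/(4-3\lambda)$, so those with $k=\pm1$ tend to

$$\frac{(1-\lambda)(3\lambda-2)}{4-3\lambda}>0.$$

The steady state is therefore strictly stable for large $n$. ∎

## IV. Synchronization of Generator Partition

In an equitable partition, only the *total* tie from a generator to each cluster is uniform. The numbers $\beta_C$ need not vanish, and deviations in different clusters can support each other. We now allow for this.

Let $\mathcal I$ be a partition of $\mathcal G$. On each cluster $C\in\mathcal I$, we use the weights $\mu_i$, the mean $\langle\cdot\rangle_C$, and the vectors $p,q$ of Section III. Put $\mu_{\rm tot}=\sum_i\mu_i$ and $\|u\|_{\mathcal I}^2=\mu_{\rm tot}^{-1}\sum_i\mu_i|u_i|^2$.

**Definition 9.** Let $\lambda_{\mathcal I}\ge0$ be the least number such that

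$$u^*Ku\le\lambda_{\mathcal I}\sum_i\mu_i|u_i|^2$$

whenever $u$ has mean zero on every cluster. For $i\in C$, let $k_i^{C'}=\mu_i^{-1}\sum_{j\in C'}K_{ij}$ and

$$b_i=|p_i-\langle p\rangle_C|+\sum_{C'\ne C}\big|k_i^{C'}-\langle k^{C'}\rangle_C\big|,\qquad y_i=z_i-\langle z\rangle_C.$$

The *non-uniformity* and *spread* of $\mathcal I$ are $\beta_{\mathcal I}=\|b\|_{\mathcal I}$ and $\sigma_{\mathcal I}=\|y\|_{\mathcal I}$.

**Theorem 10.** *If $\lambda_{\mathcal I}<1/2$, then every stable steady state of (1) satisfies*

$$\sigma_{\mathcal I}\le\frac{8\,\beta_{\mathcal I}}{3(1-2\lambda_{\mathcal I})}.$$

*Proof.* Scale $K$ and $f$ so that $\mu_{\rm tot}=1$. On a cluster $C$, write

$$\rho=\langle z\rangle_C,\qquad r=|\rho|,\qquad s=\sigma^2=1-r^2,\qquad \ell=\|y\|_T^2.$$

We regard these also as vectors that are constant on clusters. We have $2\operatorname{Re}(\bar yz)=|y|^2+s$ and $\langle\operatorname{Im}(\bar yz)\rangle_C=0$.

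Put $J=\sum_iQ_i(|y_i|^2+s_i)$. Multiplying (2) by $y^*$ and taking real parts gives

$$\frac J2=y^*Ky+\operatorname{Re}(y^*K\rho)-\sum_i\mu_ip_i\operatorname{Im}(\bar y_iz_i).$$

In the last two terms, we may subtract the cluster means from $k^{C'}$ and $p$. Since $k^C=1$ on $C$ and $|\rho|\le1$,

$$J\le2y^*Ky+2\beta_{\mathcal I}\sigma_{\mathcal I}.\tag{22}$$

To bound $J$ from below, we use two consequences of stability. Taking $x=uz$ with $u$ real in (3), and then taking $x$ to be the indicator vector of $C$, we get

$$\sum_iQ_iu_i^2\ge\tfrac12u^{\mathsf T}Ku,\qquad \langle q\rangle_C\ge r^2+\ell.\tag{23}$$

We choose $u$ cluster by cluster. Since $T$ has positive entries, $\|\,|v|\,\|_T\ge\|v\|_T$ for every $v$.

*Case $\ell\ge s-\frac12$.* Take $u=|y|=|\bar yz|$ on $C$. Then $|y|^2+s=u^2+s$. From $\bar yz=s-\bar\rho y$ and (23),

$$\begin{aligned}\tfrac12\|u\|_T^2+s\langle q\rangle_C&\ge\tfrac12(s^2+r^2\ell)+s(r^2+\ell)\\&=\frac\ell2+s\Big(1+\frac{\ell-s}2\Big)\ge\frac\ell2+\frac{3s}4.\end{aligned}$$

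*Case $\ell<s-\frac12$.* Take $u=|v|$ on $C$, where $v=(1+\sigma-\bar\rho z)/\sqrt{1+\sigma}$. Then $u^2=2-2\operatorname{Re}(\bar\rho z)=|y|^2+s$. By (4) and $\sigma\ge s$,

$$\begin{aligned}\tfrac12\|u\|_T^2&\ge\tfrac12\big((1+\sigma)s+(1-\sigma)\ell\big)\\&=\frac\ell2+\frac{s+\sigma(s-\ell)}2\ge\frac\ell2+\frac{3s}4.\end{aligned}$$

In both cases $u\ge|y|$. So for $i,j$ in different clusters, $K_{ij}u_iu_j\ge K_{ij}\operatorname{Re}(\bar y_iy_j)$. Apply the first inequality of (23) and split $u^{\mathsf T}Ku$ into diagonal and off-diagonal blocks. Summing the cluster estimates with weights $\mu_C$ gives

$$J\ge\tfrac12y^*Ky+\tfrac34\sigma_{\mathcal I}^2.$$

With (22), this yields $\frac34\sigma_{\mathcal I}^2\le\frac32\lambda_{\mathcal I}\sigma_{\mathcal I}^2+2\beta_{\mathcal I}\sigma_{\mathcal I}$, which is the claim. ∎

## V. Aggregation of Power Systems

Let $P$ be the matrix whose columns are the indicator vectors of the clusters. The reduced system of [1] merges the generators of each cluster, and likewise their buses. Its data are

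$$P^{\mathsf T}MP,\quad P^{\mathsf T}DP,\quad P^{\mathsf T}f,\quad (P^{\mathsf T}P)^{-1}P^{\mathsf T}E,\quad P^{\mathsf T}L_{\rm D}P,\quad P^{\mathsf T}L_{\rm red}P.$$

It is again of the form (1), and we mark its quantities with hats.

We first consider partitions for which

$$E_i,\ \chi_i,\ f_i\text{ are constant on clusters and }\operatorname{Im}P\text{ is }\Gamma\text{-invariant}.\tag{24}$$

Here $\operatorname{Im}P$ is the column space of $P$. Together with equal inertias and dampings within clusters, which we do not need, these are the conditions for weak synchronization in [1, Sec. IV].

**Theorem 11.** *Assume (24) and one of the following:*

- *(a) $\lambda_{\mathcal I}<1/2$;*
- *(b) $\beta_C=0$ and $\lambda_C\le2/3$ for every $C\in\mathcal I$.*

*Then $\widehat\delta\mapsto P\widehat\delta$ is a bijection from the stable steady states of the reduced system onto those of (1). The same holds for strictly stable steady states.*

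*For almost every initial condition, either the angle differences are unbounded, or the generator voltages in each cluster converge to a common limit, and so do the voltages of their buses.*

*Proof.* By (24), $L_{\rm D}^{-1}\Gamma P=PY$ for some matrix $Y$. Thus $(L_{\rm D}+L_{\rm red})PY=L_{\rm D}P$. Multiplying by $P^{\mathsf T}$ shows that $\widehat\Gamma=\widehat L_{\rm D}Y=P^{\mathsf T}\Gamma P$. Hence $\widehat K=P^{\mathsf T}KP$ and $\widehat U(\widehat\delta)=U(P\widehat\delta)$.

The subspace $\operatorname{Im}P$ is also $K$-invariant, so $\mu$ is constant on clusters and $\beta_{\mathcal I}=0$. By Theorem 10 in case (a), and Theorem 4 in case (b), every stable steady state has the form $P\widehat\delta$. Then $\nabla\widehat U(\widehat\delta)=0$ and $\widehat H=P^{\mathsf T}HP$. So $\widehat\delta$ is stable, and it is strictly stable if $P\widehat\delta$ is.

Conversely, let $\widehat\delta$ be a stable steady state and put $\delta=P\widehat\delta$. The vector $\nabla U(\delta)$ lies in $\operatorname{Im}P$ and is annihilated by $P^{\mathsf T}$, so it vanishes. Each block of $H$ has constant row sums. Therefore $H$ leaves $\operatorname{Im}P$ and its orthogonal complement invariant, and its form on $\operatorname{Im}P$ is $\widehat H$.

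The vector $q$ is constant on clusters, and the diagonal entries of $\widehat H$ are $\mu_C(\langle q\rangle_C-1)$. Hence $q\ge1$. For real $x\perp\operatorname{Im}P$, the vector $xz$ has zero cluster means, so (3) gives

$$x^{\mathsf T}Hx\ge(1-\lambda_{\mathcal I})\sum_i\mu_ix_i^2.$$

In case (b), the columns of each off-diagonal block $K_{CC'}$ are proportional to $\mu$ on $C$, so $\lambda_{\mathcal I}=\max_C\lambda_C$. Thus $\lambda_{\mathcal I}<1$ in both cases. It follows that $\delta$ is stable, and strictly stable if $\widehat\delta$ is.

The last statement follows from Proposition 2, since $L_{\rm D}^{-1}\Gamma(Ez)$ is constant on clusters whenever $z$ is. ∎

For an unloaded system, one condition on the bus network covers all partitions at once.

**Corollary 12.** *Let $n\ge2$, $f=0$, and let all $E_i$ be equal. Suppose the second smallest eigenvalue $a$ of $L_{\rm D}^{-1}L_{\rm red}$ is at least $1/2$. Then system (1), and its reduced system for any partition, converge from almost every initial condition to a state with all generators in phase. The constant $1/2$ cannot be lowered.*

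*Proof.* For $C=\mathcal G$, we have $\beta_C=0$ and $T=(I+L_{\rm D}^{-1}L_{\rm red})^{-1}$, so $\lambda_C=1/(1+a)$. Aggregation restricts the pencil $(L_{\rm red},L_{\rm D})$ to $\operatorname{Im}P$, which cannot decrease its second smallest eigenvalue. A reduced system with one generator needs no argument. The claims now follow from Proposition 2 and parts 1 and 3 of Theorem 4. ∎

Finally, we drop (24). Let $\sigma_*$ be the bound of Theorem 10 if $\lambda_{\mathcal I}<1/2$. If all $\lambda_C<2/3$, we may instead take $\sigma_*=\max_Cc\beta_C/(2/3-\lambda_C)$. In either case, $\sigma_{\mathcal I}\le\sigma_*$ at every stable steady state. Define

$$k_{\max}=\max_{C}\max_{i\in C}\sum_{C'\ne C}k_i^{C'},$$

$$R=\mu_{\rm tot}\big(2\beta_{\mathcal I}\sigma_*+4k_{\max}\sigma_*^2\big)+\sum_{C\ne C'}\big|(P^{\mathsf T}KP-\widehat K)_{CC'}\big|.$$

The first term is quadratic in the non-uniformities. The second, a sum over ordered pairs, is the change in coupling caused by aggregation. Neither involves a steady state of (1).

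**Theorem 13.** *Suppose $\lambda_{\mathcal I}<1/2$, or $\lambda_C<2/3$ for all $C\in\mathcal I$. Let $\delta$ be any stable steady state of (1). Put $\widehat\delta_C=\arg\langle z\rangle_C$, chosen arbitrarily if $\langle z\rangle_C=0$. Then*

$$\|z-P\widehat z\|_{\mathcal I}\le\sqrt2\,\sigma_*,\qquad \|\nabla\widehat U(\widehat\delta)\|_1\le R,\qquad \nabla^2\widehat U(\widehat\delta)\succeq-RI.\tag{25}$$

*Suppose also that all stable steady states of the reduced system are strictly stable. Then there are $\widehat c,\widehat R>0$, depending only on the reduced system, such that $R\le\widehat R$ implies*

$$\|z-P\widehat z_*\|_{\mathcal I}\le\sqrt2\,\sigma_*+\widehat cR$$

*for some stable steady state $\widehat\delta_*$ of the reduced system.*

*Proof.* Let $z^\circ=P\widehat z$ and $\Delta=z-z^\circ=y-(1-r)z^\circ$, with $r$ as in the proof of Theorem 10. On each cluster, $\langle|\Delta|^2\rangle_C=2(1-r)\le2\sigma_C^2$. This gives the first bound.

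For $C\ne C'$, let $S_{CC'}=\sum_{i\in C,\,j\in C'}K_{ij}z_i\bar z_j$. Then

$$S_{CC'}-(P^{\mathsf T}KP)_{CC'}\widehat z_C\overline{\widehat z_{C'}}=\sum_{i\in C,\,j\in C'}K_{ij}\big(\Delta_i\overline{z^\circ_j}+z_i^\circ\overline{\Delta_j}+\Delta_i\overline{\Delta_j}\big).$$

We sum the moduli over $C\ne C'$. Each of the two linear terms contributes

$$\sum_{C\ne C'}\Big|\sum_{i\in C}\mu_ik_i^{C'}\Delta_i\Big|\le\mu_{\rm tot}\big(\beta_{\mathcal I}\sigma_*+k_{\max}\sigma_*^2\big).$$

The quadratic term contributes at most $k_{\max}\sum_i\mu_i|\Delta_i|^2\le2\mu_{\rm tot}k_{\max}\sigma_*^2$. Therefore

$$\sum_{C\ne C'}\big|S_{CC'}-\widehat K_{CC'}\widehat z_C\overline{\widehat z_{C'}}\big|\le R.$$

Now $\widehat f_C=\sum_{C'\ne C}\operatorname{Im}S_{CC'}$, and $P^{\mathsf T}HP\succeq0$ is the Laplacian with weights $\operatorname{Re}S_{CC'}$. The other two bounds in (25) follow.

For the last statement, we work on the compact torus of reduced angles modulo rotation. The stable steady states form a closed set of nondegenerate critical points, so there are finitely many. In a neighborhood of each, $\|\widehat z-\widehat z_*\|_\infty\le\widehat c\,\|\nabla\widehat U(\widehat\delta)\|_1$ after a suitable rotation of $\widehat z_*$.

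Outside these neighborhoods, the continuous function

$$\max\big(\|\nabla\widehat U\|_1,\,-\lambda_{\min}(\nabla^2\widehat U)\big)$$

is positive, and so exceeds some $\widehat R>0$. If $R\le\widehat R$, then (25) places $\widehat\delta$ in one of the neighborhoods. ∎

## VI. Illustrative Example

The five-generator system of [1] has $E_i=\chi_i=1$ and

$$K=\Gamma=\frac1{32}\begin{bmatrix}21&5&2&2&2\\5&21&2&2&2\\2&2&16&8&4\\2&2&8&16&4\\2&2&4&4&20\end{bmatrix}.$$

Take $\mathcal I=\{\{1,2\},\{3,4,5\}\}$ and transfer a power $\varphi$ between the clusters:

$$f=\varphi\,\big(\tfrac12,\tfrac12,-\tfrac13,-\tfrac13,-\tfrac13\big).$$

Then (24) holds, and both clusters have $\beta_C=0$. Their matrices $T$ have spectra $\{1,\frac8{13}\}$ and $\{1,\frac47,\frac27\}$. Both second eigenvalues lie between $1/2$ and $2/3$, so case (b) of Theorem 11 applies although case (a) does not.

The reduced steady-state equation is $\varphi=\frac38\sin(\widehat\delta_1-\widehat\delta_2)$. Hence, for every $|\varphi|<3/8$, the five-generator system has exactly one stable steady state up to rotation:

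$$\delta_1=\delta_2=\arcsin(8\varphi/3),\qquad \delta_3=\delta_4=\delta_5=0.$$

It has none for $|\varphi|>3/8$.

For $\varphi=0$, almost every trajectory ends with all generators in phase. The same is true of the two-machine reduced system for any partition into two clusters. This agrees with the steady-state matching observed numerically in [1] for the non-equitable partition $\{\{1,2,3\},\{4,5\}\}$.

## VII. Conclusions

For lossless power systems with classical generators, we showed that a spectral gap forces a uniformly loaded and uniformly tied group to be in phase at every stable steady state, and that the optimal threshold is $2/3$. Below the respective thresholds, non-uniform groups and partitions satisfy bounds that do not depend on the network size. Under these conditions, aggregating a weakly synchronized system neither loses nor creates stable steady states, and other partitions admit a steady-state error bound.

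For general equitable partitions, the optimal threshold lies between $1/2$ and $2/3$, and we have not determined it. Transient error bounds and trajectories with unbounded angle differences remain outside our results.

## Appendix

**Lemma 14.** *For every group $C$, identity (17) holds with $a_{ij}\ge0$.*

*Proof.* The matrix

$$K^{-1}=\operatorname{diag}(\chi/E)\,(L_{\rm D}+L_{\rm red})\operatorname{diag}(\chi/E)$$

is positive definite with nonpositive off-diagonal entries. Eliminating an index $k$ from such a matrix $A$ replaces $A_{ij}$ by $A_{ij}-A_{ik}A_{kj}/A_{kk}\le A_{ij}$, so both properties pass to Schur complements. In particular, they hold for $(K_{CC})^{-1}$.

Since $(K_{CC})^{-1}\mu=\mathbf 1$, the symmetric matrix

$$B=\operatorname{diag}(\mu)(K_{CC})^{-1}\operatorname{diag}(\mu)-\operatorname{diag}(\mu)$$

has zero row sums and nonpositive off-diagonal entries. It is therefore a Laplacian. Finally, $\langle\bar v\,T^{-1}v\rangle-\|v\|^2=v^*Bv/\mu_C$. ∎

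**Lemma 15.** *For distinct $a,b\in\mathbb C$, we have $|N(a)-N(b)|<2|a-b|$. For $q>0$ and $p\in\mathbb R$,*

$$|N(q-\mathrm ip)-(q-2\mathrm ip)|\le\frac{3p^2}{2q}.$$

*Proof.* Write $a=|a|\zeta$ and $b=|b|\zeta'$ with $|\zeta|=|\zeta'|=1$. Then

$$|a-b|^2=(|a|-|b|)^2+|ab|\,|\zeta-\zeta'|^2,$$

$$|N(a)-N(b)|^2=(|a|-|b|)^2+|ab|\,|\zeta-\zeta'|^2|\zeta+\zeta'|^2.$$

The first claim follows, since $|\zeta+\zeta'|<2$ when $\zeta\ne\zeta'$.

For the second, let $v=|q-\mathrm ip|$. The difference equals $(v-q)(2\mathrm ip-2q-v)/v$. We have $|2\mathrm ip-2q-v|^2=5v^2+4qv\le9v^2$ and $v-q=p^2/(v+q)\le p^2/(2q)$. ∎

*Proof of Proposition 2.* We follow the method of [14]. Put $\omega=\dot\delta$. Since $\nabla U$ is bounded and $D_i>0$, the velocity $\omega$ is bounded. The quantity $\mathbf 1^{\mathsf T}(M\omega+D\delta)$ is conserved, so bounded angle differences give a precompact trajectory. If $f=0$, we work modulo $2\pi$, where every trajectory is precompact.

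Consider the analytic function

$$W=\tfrac12\omega^{\mathsf T}M\omega+U+\alpha\,\omega^{\mathsf T}M\nabla U,$$

and let $G=|\omega|+|\nabla U|$, with Euclidean norms. Since $\nabla^2U$ is bounded, a small $\alpha>0$ gives $\dot W\le-c'G^2$ for some $c'>0$. Both $|\nabla W|$ and the speed of $(\delta,\omega)$ are bounded by a multiple of $G$.

Let $W_*$ be the value of $W$ at an accumulation point. Near this point, the Łojasiewicz inequality bounds $|W-W_*|^\vartheta$ by a multiple of $|\nabla W|$, for some $\vartheta\in(0,1)$. Unless the trajectory is at rest, its speed there is thus bounded by a multiple of $-\frac{d}{dt}(W-W_*)^{1-\vartheta}$. So the trajectory eventually stays near the accumulation point, has finite length, and converges to an equilibrium. In particular, $\delta(t)$ is bounded when $f=0$.

If $H$ has a negative eigenvalue at an equilibrium, then $\zeta^2M+\zeta D+H$ is singular for some $\zeta>0$. By the center-stable manifold theorem [15, Thm. III.7], all trajectories that remain in a small neighborhood of this equilibrium lie in a submanifold of positive codimension. Countably many such neighborhoods cover the unstable equilibria. The preimages of these submanifolds under the flow at integer times form a null set, which contains every initial condition converging to an unstable equilibrium. ∎
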